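# A Staircase Law for the Data Requirement of Multivariate Extrapolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extrapolation estimates the continuum limit of a simulator from a few runs at positive tolerance. *Sparse Probabilistic Richardson Extrapolation* ties the number of runs to the number of terms in an error expansion. For the designs analysed in that work, however, the exponent of convergence in the budget $C$ is divided by the number $d$ of tolerance parameters. This paper asks how many runs are needed to attain a prescribed rate in $C$, when that number stays fixed as $C$ grows. We consider worst-case error when a run at $\mathbf x$ costs $(x_1\cdots x_d)^{-1}$ and the simulator has mixed Sobolev smoothness $s\in\mathbb N$. For $0<\rho<1$ with $\rho d$ not an integer, order $s^{\lceil\rho d\rceil}$ runs are necessary and sufficient for the rate $C^{-\rho(s-1/2)}$, with constants depending only on $d$ and $\rho$. If the simulator is a sum of components involving known sets $u$ of at most $q$ parameters, and no $\rho|u|$ is an integer, the order is $\sum_u s^{\lceil\rho|u|\rceil}$, with constants depending only on $q$ and $\rho$. Without such sparsity, we determine the best exponent for $n$ runs up to an absolute constant, for all $n$, $d$ and $s$. A dimension-independent rate then requires a number of runs that is exponential in $d$.

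## 1 Introduction

A computer simulation of a continuum model usually involves several tolerances, such as a time step and one or more mesh widths. Collect these as $\mathbf x\in(0,1]^d$, and write $f(\mathbf x)$ for the output and $c(\mathbf x)$ for the cost of a run. Extrapolation methods, going back to Richardson (1911), combine values $f(\mathbf x_1),\dots,f(\mathbf x_n)$ to estimate the limit $f(\mathbf 0)$. They consume two resources: the total budget $C$, and the number $n$ of configurations that must be set up and run.

Statistical work on extrapolation has emphasised the second resource. Oates et al. (2025) proved convergence acceleration for a Gaussian process model, under a condition that forces $n$ to be super-exponential in $d$. Oates, Howey and Karvonen (2026) then introduced *Sparse Probabilistic Richardson Extrapolation* (SPRE), which reduces $n$ to the cardinality $\dim(A)$ of the index set in an error expansion. Their analysis fixes $n$ and shrinks the whole design by a common factor $h$. With the cost $c(\mathbf x)=(x_1\cdots x_d)^{-1}$, an error of order $h^\nu$ becomes $C^{-\nu/d}$, so the dimension reappears in the exponent.

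Numerical analysis has emphasised the first resource. Under mixed smoothness, the sparse grid combination technique (Smolyak, 1963; Griebel et al., 1992) attains the one-dimensional rate $C^{-\nu}$ up to logarithms, but its number of runs grows without bound. The question that lies between these two literatures is: *how many simulations does a given convergence rate require?*

We answer it for the rates $C^{-\rho\nu}$, $0<\rho<1$, with the cost above and mixed Sobolev smoothness $s=\nu+\frac12$. Away from integer values of $\rho d$, the requirement has order $s^{\lceil\rho d\rceil}$. This is the order of the number of terms in a Taylor expansion in $\lceil\rho d\rceil$ variables, rather than in all $d$. We extend this law to simulators with sparse interactions, find the order at which the requirement grows as $\rho\to1$, and give bounds that are uniform in $n$, $d$ and $s$. The lower bounds apply to every deterministic method.

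Section 2 fixes the setting and recalls two baselines. Section 3 states the results and Section 4 discusses them. Proofs are in Appendix A.

## 2 Background

### 2.1 Set-Up

#### 2.1.1 Notation

Let $[d]=\{1,\dots,d\}$ and $\mathbf x_u=(x_j)_{j\in u}$. Point evaluation is denoted $\delta_{\mathbf x}$, and finitely supported signed measures are identified with linear functionals. For $A\subset\mathbb N_0^d$, let $\mathcal P_A$ be the span of the monomials $\mathbf x^{\boldsymbol\alpha}$, $\boldsymbol\alpha\in A$.

Fix $s\in\mathbb N$ and put $\nu=s-\frac12$. Let $H^s$ be the Sobolev space on $[0,1]$ with $\|g\|^2=\sum_{i=0}^s\|g^{(i)}\|_{L^2}^2$. For $u\subseteq[d]$, let $\mathcal H_u$ be the Hilbert tensor product of copies of $H^s$ in the variables $\mathbf x_u$. It is isometrically a subspace of $\mathcal H_{[d]}$.

#### 2.1.2 Standing Assumptions on the Simulator

A run at $\mathbf x\in(0,1]^d$ returns $f(\mathbf x)$ exactly, at cost $c(\mathbf x)=(x_1\cdots x_d)^{-1}$. We are given a non-empty family $\mathcal U$ of non-empty subsets of $[d]$, each of size at most $q$, and we assume
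$$f\in\mathcal H_{\mathcal U}:=\sum_{u\in\mathcal U}\mathcal H_u ,$$
with the norm inherited from $\mathcal H_{[d]}$. The family $\mathcal U$ records which sources of error may interact. We call $\mathcal U=\{[d]\}$ the *fully interacting* case. Up to equivalence of norms, $\mathcal H_{\mathcal U}$ is the reproducing kernel Hilbert space (RKHS) of
$$k(\mathbf x,\mathbf x')=\sum_{u\in\mathcal U}\prod_{j\in u}k_\nu(x_j,x_j'),\tag{1}$$
where $k_\nu$ is the univariate Matérn-$\nu$ kernel (see Wendland, 2004, Chapter 10).

Every such simulator has an expansion of the kind used in SPRE,
$$f(\mathbf x)=\sum_{\boldsymbol\alpha\in A_{\mathcal U}}\beta_{\boldsymbol\alpha}\mathbf x^{\boldsymbol\alpha}+O(\|\mathbf x\|^\nu),\tag{2}$$
where $A_{\mathcal U}$ consists of the $\boldsymbol\alpha$ with $|\boldsymbol\alpha|<s$ that are supported in some $u\in\mathcal U$. Exactly $\binom{s-1}{|u|}$ of these have support equal to $u$. Thus, for $s>q$,
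$$\dim(A_{\mathcal U})\asymp\sum_{u\in\mathcal U}s^{|u|},\tag{3}$$
with constants depending only on $q$.

#### 2.1.3 The Data Requirement

A *rule* is a functional $\mathcal R=\sum_i w_i\delta_{\mathbf x_i}$ with real weights and nodes $\mathbf x_i\in(0,1]^d$. Its *cost* is $\sum_ic(\mathbf x_i)$. Its *error* is the supremum of $|f(\mathbf 0)-\mathcal Rf|$ over the unit ball of $\mathcal H_{\mathcal U}$. It is *exact* for $f$ if $\mathcal Rf=f(\mathbf 0)$. Let $e_n(C)$ be the infimum of the error over rules with at most $n$ nodes and cost at most $C$.

**Definition 1** (Efficiency and data requirement). A family of rules, one for each sufficiently large budget $C$, has *efficiency* $\rho$ if its error is $O(C^{-\rho\nu})$ as $C\to\infty$. The *data requirement* is
$$N(\rho)=\min\{n:\ e_n(C)=O(C^{-\rho\nu})\}.$$

Efficiency cannot exceed $1$, because a bump of width $1/C$ in a single coordinate has norm $O(C^\nu)$ and vanishes at every affordable node.

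### 2.2 Sparse Probabilistic Richardson Extrapolation

SPRE models $f$ as a Gaussian process with covariance $k$ and a flat prior on a mean function in $\mathcal P_A$. It requires a $\mathcal P_A$-unisolvent design, and hence $n\ge\dim(A)$. Among rules on the design that are exact on $\mathcal P_A$, its posterior mean at $\mathbf 0$ has the least worst-case error in the RKHS, and this error is the posterior standard deviation (see Oates, Howey and Karvonen, 2026, Appendix B).

By (2), a scaled $\mathcal P_{A_{\mathcal U}}$-unisolvent design $\{h\mathbf x_i\}$ gives efficiency $1/d$, and a bump of width proportional to $h$ shows that it gives no more. At this efficiency, unisolvence is unnecessary. Only the intercept in (2) is wanted, and classical Richardson extrapolation along the diagonal attains efficiency $1/d$ with $s$ runs in any dimension (Lemma 1). It is therefore unclear at the outset whether $\dim(A)$ measures a necessary amount of data.

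### 2.3 The Combination Technique

Higher efficiency requires refining different coordinates at different speeds.

**Example 1.** For $d=2$ and $s=1$, the rule $f(h,h^2)+f(h^2,h)-f(h,h)$ has cost $O(h^{-3})$ and error $O(h^{2\nu})$. Three runs thus give efficiency $2/3$, compared with $1/2$ for one run.

Example 1 is a combination formula with a fixed number of levels and a growing refinement ratio. For general $s$, each run is replaced by a tensor product of Richardson rules. This gives any efficiency below $1$ with order $s^d$ runs. Tying the coordinates together in $m$ groups lowers the count to order $s^m$, but yields only efficiencies up to $1/\lceil d/m\rceil$ (Lemma 4).

## 3 Results

### 3.1 The Staircase Law

The proof of our main result is in Appendix A.2.

**Theorem 1** (Staircase law). *Let $q\in\mathbb N$ and $\rho\in(0,1)$. There are constants $\gamma_1,\gamma_2>0$, depending only on $q$ and $\rho$, such that for all $d$, $s$ and $\mathcal U$ as in Section 2.1,*
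$$\gamma_1\sum_{u\in\mathcal U}s^{\lceil\rho|u|\rceil}\ \le\ N(\rho)\ \le\ \gamma_2\sum_{u\in\mathcal U}s^{\lfloor\rho|u|\rfloor+1}.$$
*The two sums coincide if no $\rho|u|$ is an integer. The upper bound is attained by rules that are exact on $\mathcal P_{A_{\mathcal U}}$.*

For four fully interacting tolerances, the theorem reads as follows.

| Efficiency $\rho$ | $(0,\frac14)$ | $(\frac14,\frac12)$ | $(\frac12,\frac34)$ | $(\frac34,1)$ |
|---|---|---|---|---|
| Order of $N(\rho)$ | $s$ | $s^2$ | $s^3$ | $s^4$ |

The third column is not obtained by tying coordinates together. Our construction instead starts from an $m$-dimensional lattice, mapped into the cube by the squares of $d$ linear forms in general position. It attains every efficiency below $m/d$ with order $s^m$ runs.

The lower bound rests on the fact that $n$ points can be separated from the origin by a polynomial whose exponents satisfy $\prod_j(\beta_j+1)\le n+1$, with coefficients that remain bounded however the points cluster. If $n$ is much smaller than $s^m$, no monomial of this polynomial has degree comparable to $s$ in $m$ variables at once.

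**Remark 1** (The role of $\dim(A)$). Let $s>q$ and $1-1/q<\rho<1$. Then both exponents in Theorem 1 equal $|u|$, and (3) gives $N(\rho)\asymp\dim(A_{\mathcal U})$, with constants depending only on $q$ and $\rho$. The cardinality of the index set is therefore the true order of the data requirement on the top step. A constant multiple of the number of runs that SPRE uses for efficiency $1/d$ suffices for any fixed efficiency below $1$.

**Remark 2** (Attainment by SPRE). Apply SPRE to the nodes of our rules, with the kernel (1) and any $\mathbf 0\in A\subseteq A_{\mathcal U}$ for which those nodes are unisolvent. By the optimality recalled in Section 2.2, its error and posterior standard deviation are $O(C^{-\rho\nu})$.

**Remark 3** (Sequential and nonlinear methods). Each of our lower bounds exhibits a function $F$ that vanishes on the design and has $F(\mathbf 0)=1$. Given a deterministic method, apply this to the design it selects when $f=0$. The method cannot distinguish $F/\|F\|$ from $-F/\|F\|$. The bounds therefore also cover sequential design and data-driven selection of $k$ and $A$.

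**Remark 4** (The need for mixed smoothness). The isotropic Matérn-$\nu$ kernel reproduces $H^{\nu+d/2}([0,1]^d)$. In that space, a bump supported in $[0,C^{-1/d})^d$ has norm $O(C^{\nu/d})$ and vanishes at every affordable node. No design of any size then has efficiency above $1/d$.

### 3.2 Approaching Full Efficiency

Near $\rho=1$ the dependence on $\rho$ can also be determined. The proof is in Appendix A.3.

**Theorem 2** (Near-optimal rates). *In the setting of Section 2.1, if $1-\frac1{4q}\le\rho<1$ then*
$$N(\rho)\asymp\sum_{u\in\mathcal U}\frac{s^{|u|}}{(1-\rho)^{|u|-1}},$$
*with constants depending only on $q$.*

The upper bound here comes from the combination technique with tensor product Richardson extrapolation. In this regime, that method uses the fewest possible runs up to a factor depending only on $q$.

### 3.3 Many Interacting Parameters

In the fully interacting case, the constants above depend on $d$. The next result has absolute constants, and is proved in Appendix A.4.

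**Theorem 3** (The best exponent from $n$ runs). *In the setting of Section 2.1, let $\mathcal U=\{[d]\}$ and $r_n=\sup\{r: e_n(C)=O(C^{-r})\}$. If $1\le n<s$, then $r_n=n/d$. If $n\ge s$, then*
$$\frac18\cdot\frac{\nu\Lambda}{d}\ \le\ r_n\ \le\ 8\cdot\frac{\nu\Lambda}{d},\qquad \Lambda=\min\left\{d,\ \frac{\log(n+1)}{\log(s+1)}\right\}.$$

The exponent grows linearly in $n$ until the smoothness is exhausted, and only logarithmically thereafter. In particular,
$$N(\rho)\ge(s+1)^{\rho d/8}-1\qquad\text{for }1/d\le\rho<1 .$$
For fixed $s$, polynomially many runs in $d$ can give efficiency only $O(\log d/d)$, although the index set $A_{\mathcal U}$ has polynomial size. By contrast, if $q$ is bounded, Theorem 1 gives any fixed $\rho<1$ with $O(d^q)$ runs. A short expansion (2) is thus not enough to obtain a dimension-independent rate from few runs. The interactions in the residual matter as well.

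## 4 Discussion

For simulators with mixed smoothness and product cost, the number of runs needed for extrapolation depends on the rate demanded. It passes in discrete steps from the requirement of univariate Richardson extrapolation to that of the full multivariate expansion.

**Related Work.** The fixed-$n$ regime and the question of its data requirement come from Oates, Howey and Karvonen (2026). Their Remark 6 converts rates in $h$ into rates in cost, and leaves the optimal allocation of the budget open. Classical multivariate extrapolation is treated by Liem et al. (1995), and its relation to sparse grids by Bungartz et al. (1994). Error bounds for combination formulae under mixed expansions appear in Reisinger (2013) and, for stochastic simulators, in Haji-Ali et al. (2016). Muñoz-Echániz and Reisinger (2026) extrapolate on each grid before combining, which is also the principle of Lemma 4. These works analyse particular families of methods. Lower bounds for cubature and recovery under mixed smoothness (Dũng et al., 2018) charge equally for all evaluations and let $n\to\infty$. We know of no earlier lower bound on the number of runs needed for a given rate in cost, nor of an earlier counterpart to Lemma 5.

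Several ingredients are borrowed. Sauer (2018) shows that hyperbolic cross polynomials interpolate on any set of a given cardinality, and Lemma 2 adds a coefficient bound that is uniform over configurations. Bounding a rank through a leading monomial is familiar in algebraic complexity (Forbes et al., 2018). The convolved directional differences in Lemma 5 are of the kind used for switching components in discrete tomography (Hajdu and Tijdeman, 2001). Lemma 6 uses the anchored decomposition (Kuo et al., 2010).

**Future Research Directions.** Theorem 1 leaves a gap of at most a factor $s$ when some $\rho|u|$ is an integer. Our results also concern exponents only. The constant in $O(C^{-\rho\nu})$ depends on $d$, $s$, $\rho$ and $\mathcal U$ and may be large, and we have not tested the rules numerically. It would be useful to learn at what budgets the higher steps pay off, and whether $\mathcal U$ can be learned without increasing the order of the data requirement.

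## Appendix A: Proofs

Appendix A.1 collects the lemmas. The three theorems are deduced in Appendices A.2–A.4.

### A.1 Definitions and Technical Lemmas

**Notation.** The constant implied by $\lesssim$ may depend on fixed parameters such as $d,s,n,m,K,L$. It never depends on the scales $h,\eta,\mathbf b,C$, on $f$, or on the positions of nodes. Constants in *counts* of nodes are tracked separately. We use freely that norms multiply under Hilbert tensor products of functions, functionals and operators.

Fix a smooth $\chi:[0,\infty)\to\mathbb R$ with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$. A change of variables gives
$$\|g(\cdot/h)\|_{H^s}\le h^{-\nu}\|g\|_{H^s([0,\infty))},\qquad 0<h\le1.\tag{4}$$

#### A.1.1 Taylor Decomposition

Let $\Pi$ be the bounded operator on $H^s$ that returns the Taylor polynomial of degree $s-1$ at $0$. The integral form of the remainder and Cauchy–Schwarz give $|(g-\Pi g)(x)|\le x^\nu\|g\|$. For $f\in\mathcal H_{[d]}$ and $v\subseteq[d]$, obtain $f_v$ by applying $I-\Pi$ in the coordinates in $v$ and $\Pi$ in the others. Then
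$$f=\sum_{v\subseteq[d]}f_v,\qquad |f_v(\mathbf x)|\lesssim\|f\|\prod_{j\in v}x_j^\nu .\tag{5}$$
For fixed $\mathbf x_v$, the function $f_v$ is a polynomial of degree less than $s$ in each remaining variable. The coefficients of $f_\emptyset$ are $\lesssim\|f\|$. In particular, (2) holds.

**Lemma 1** (Richardson extrapolation on a diagonal). *For non-empty $G\subseteq[d]$, $1\le n\le s$ and $h\in(0,1]$, the functional*
$$Q^G_{h,n}=\sum_{i=1}^n(-1)^{i-1}\binom ni\delta_{(ih/n)\mathbf 1_G}$$
*on $\mathcal H_G$ is exact for polynomials of total degree less than $n$, and $\|\delta_{\mathbf 0}-Q^G_{h,n}\|\lesssim h^{\min\{n,\nu\}}$.*

*Proof.* The functional $\delta_{\mathbf 0}-Q^G_{h,n}$ is an $n$th difference along the diagonal, so it annihilates monomials of total degree less than $n$. On $[0,h]^G$, the other monomials of $f_\emptyset$ contribute $\lesssim h^n\|f\|$. By (5), each $f_v$ with $v\ne\emptyset$ contributes $\lesssim h^\nu\|f\|$. ∎

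We abbreviate $Q^G_{h,s}$ to $Q^G_h$, and to $Q_h$ in one variable.

#### A.1.2 Functions that Vanish on a Design

For $p\in\mathbb N$ and $n\in\mathbb N_0$, define the hyperbolic cross
$$\Upsilon=\Big\{\boldsymbol\beta\in\mathbb N_0^p:\ \prod_{j=1}^p(\beta_j+1)\le n+1\Big\}.$$

**Lemma 2** (Uniformly stable separation). *There is a constant $B=B(n,p)$ with the following property. Let $Z\subset[0,1]^p$ consist of at most $n$ points, each having a coordinate that is at least $\frac12$. Then there is a polynomial $P=\sum_{\boldsymbol\beta\in\Upsilon}P_{\boldsymbol\beta}\mathbf z^{\boldsymbol\beta}$ with $P(\mathbf 0)=1$, $P|_Z=0$ and $\sum|P_{\boldsymbol\beta}|\le B$.*

*Proof.* For a signed measure $\mu$ on $[0,1]^p$ supported on at most $n+1$ points, put
$$M(\mu)=\max_{\boldsymbol\beta\in\{0,\dots,n\}^p}|\mu(\mathbf z^{\boldsymbol\beta})|,\qquad M_\Upsilon(\mu)=\max_{\boldsymbol\beta\in\Upsilon}|\mu(\mathbf z^{\boldsymbol\beta})|.$$

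*Step 1: $M$ controls every moment.* For each $j$, the $j$th coordinates of the atoms are roots of a monic polynomial of degree $n+1$ whose roots all lie in $[0,1]$. The remainder of $z_j^{\beta_j}$ modulo this polynomial has degree at most $n$, and its coefficients are bounded in terms of $n$ and $\beta_j$. On the support of $\mu$, the monomial $\mathbf z^{\boldsymbol\beta}$ equals the product of these remainders. Hence $|\mu(\mathbf z^{\boldsymbol\beta})|\le B_{\boldsymbol\beta}M(\mu)$ for every $\boldsymbol\beta\in\mathbb N_0^p$, with $B_{\boldsymbol\beta}$ independent of $\mu$.

*Step 2: $M\le B'M_\Upsilon$ for some $B'=B'(n,p)$.* Otherwise there are such measures $\mu_i$ with $M(\mu_i)=1$ and $M_\Upsilon(\mu_i)\to0$. By Step 1 and a diagonal argument, we may assume that $\mu_i(\mathbf z^{\boldsymbol\beta})\to a_{\boldsymbol\beta}$ for every $\boldsymbol\beta$. The array $a$ is non-zero and vanishes on $\Upsilon$. Let $\boldsymbol\beta\notin\Upsilon$ be the lexicographically first index with $a_{\boldsymbol\beta}\neq0$, and consider the matrix
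$$\big[a_{\boldsymbol\alpha+\boldsymbol\beta-\boldsymbol\alpha'}\big]_{\mathbf 0\le\boldsymbol\alpha,\boldsymbol\alpha'\le\boldsymbol\beta}.$$
If $\boldsymbol\alpha$ precedes $\boldsymbol\alpha'$ lexicographically, then $\boldsymbol\alpha+\boldsymbol\beta-\boldsymbol\alpha'$ precedes $\boldsymbol\beta$ and the entry vanishes. The matrix is therefore triangular with diagonal entries $a_{\boldsymbol\beta}$, so its rank is $\prod_j(\beta_j+1)>n+1$. But it is the limit of the matrices $[\mu_i(\mathbf z^{\boldsymbol\alpha}\mathbf z^{\boldsymbol\beta-\boldsymbol\alpha'})]$, each a sum of at most $n+1$ matrices of rank one. This is a contradiction.

*Step 3: duality.* For each $\boldsymbol\zeta\in Z$ choose $j$ with $\zeta_j\ge\frac12$, and let $P_0$ be the product of the resulting factors $1-z_j/\zeta_j$. Then $P_0(\mathbf 0)=1$ and $P_0|_Z=0$. Its degree is at most $n$, and its coefficients have absolute sum at most $3^n$. So every $\mu$ supported on $Z\cup\{\mathbf 0\}$ satisfies
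$$|\mu(\{\mathbf 0\})|=|\mu(P_0)|\le3^nB'M_\Upsilon(\mu).$$
By Hahn–Banach there are coefficients $P_{\boldsymbol\beta}$, of absolute sum at most $3^nB'$, with $\mu(\{\mathbf 0\})=\sum_{\boldsymbol\beta\in\Upsilon}P_{\boldsymbol\beta}\,\mu(\mathbf z^{\boldsymbol\beta})$ for all such $\mu$. Taking $\mu$ to be a point mass completes the proof. ∎

**Lemma 3** (A box with few nodes). *Let $u\subseteq[d]$ be non-empty, $\mathbf b\in(0,1]^u$, $h\in(0,1]$, $K\in\{0,\dots,s-1\}$ and $m\in\mathbb N$. Let $X\subset(0,1]^d$ be finite, and put*
$$Y=\{\mathbf x\in X:\ x_j\le b_j\text{ for all }j\in u\}.$$
*Suppose that $|Y|<(K+2)^m-1$, and that each $\mathbf x\in Y$ has $x_j\ge hb_j$ for some $j\in u$. Then there is $F\in\mathcal H_u$ with $F(\mathbf 0)=1$, $F|_X=0$ and*
$$\|F\|\lesssim\Big(\prod_{j\in u}b_j\Big)^{-\nu}h^{-K|u|-(\nu-K)(m-1)}.$$

*Proof.* For $j\in u$, put $y_j=x_j/(hb_j)$ and $z_j=y_j/(1+y_j)$. The image of $Y$ under $\mathbf x\mapsto\mathbf z$ satisfies the hypothesis of Lemma 2, with $p=|u|$ and $n=(K+2)^m-2$. With $P$ from that lemma, set
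$$F(\mathbf x)=P(\mathbf z)\prod_{j\in u}(1+y_j)^K\chi(x_j/b_j).$$
Then $F(\mathbf 0)=1$. The factor $P$ vanishes on $Y$, and the product of cut-offs vanishes on $X\setminus Y$. Moreover,
$$F(\mathbf x)=\sum_{\boldsymbol\beta\in\Upsilon}P_{\boldsymbol\beta}\prod_{j\in u}\phi_{\beta_j}(x_j/b_j),\qquad\phi_i(t)=\chi(t)\,g_i(t/h),\qquad g_i(y)=y^i(1+y)^{K-i}.$$

If $i\le K$, then $g_i$ is a polynomial of degree $K$, so $\|\phi_i\|_{H^s([0,\infty))}\lesssim h^{-K}$. If $i>K$, then $g_i$ is a polynomial of degree $K$ plus a linear combination of negative integer powers of $1+y$. These powers lie in $H^s([0,\infty))$, so (4) and $K<\nu$ give $\|\phi_i\|_{H^s([0,\infty))}\lesssim h^{-\nu}$.

Each $\boldsymbol\beta\in\Upsilon$ has $\prod_j(\beta_j+1)<(K+2)^m$, so at most $m-1$ of its entries exceed $K$. Applying (4) at the scales $b_j$, and using $\sum|P_{\boldsymbol\beta}|\le B$, gives the bound. ∎

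Any rule with nodes in $X$ has error at least $1/\|F\|$ on the unit ball of $\mathcal H_u$. We record the consequence in terms of cost. Suppose that every node costs at most $C>1$, and let $b_j=C^{-t_j}$ with $t_j\ge0$ and $\tau=\sum_{j\in u}t_j\le1$. Every node satisfies $\prod_{j\in u}x_j/b_j\ge C^{\tau-1}$, so we may take $h=C^{-(1-\tau)/|u|}$. Therefore, for $u\in\mathcal U$,
$$|Y|<(K+2)^m-1\quad\Longrightarrow\quad\text{error}\gtrsim C^{-E},\qquad E=\tau\nu+(1-\tau)\Big(K+(\nu-K)\frac{m-1}{|u|}\Big).\tag{6}$$

#### A.1.3 Two Families of Rules

Lemmas 4 and 5 concern the fully interacting case. Their rules are indexed by $\eta\in(0,\frac12]$. If the cost is $\lesssim\eta^{-a}$ and the error is $\lesssim\eta^{\nu b}$, then choosing $\eta$ to be a suitable multiple of $C^{-1/a}$ gives efficiency $b/a$.

**Lemma 4** (Grouped combination rule). *Let $1\le m\le d$ and $L\ge m$ be integers. There are rules, exact for polynomials of total degree less than $s$, that have efficiency*
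$$\frac{L+1-m}{L\lceil d/m\rceil}$$
*and at most $s^m\min\{\binom Lm,\,mL^{m-1}\}$ nodes.*

*Proof.* Partition $[d]$ into non-empty groups $G_1,\dots,G_m$ of size at most $\lceil d/m\rceil$. Put $\Delta^i_1=Q^{G_i}_\eta$, and $\Delta^i_l=Q^{G_i}_{\eta^l}-Q^{G_i}_{\eta^{l-1}}$ for $l\ge2$. By Lemma 1, $\|\Delta_l^i\|\lesssim\eta^{\nu(l-1)}$ uniformly in $l$, and $\sum_l\Delta_l^i=\delta_{\mathbf 0}$. Hence
$$\mathcal R=\sum_{\mathbf l\in\mathbb N^m,\ |\mathbf l|\le L}\ \bigotimes_{i=1}^m\Delta^i_{l_i}$$
has error $\lesssim\sum_{|\mathbf l|>L}\eta^{\nu(|\mathbf l|-m)}\lesssim\eta^{\nu(L+1-m)}$. Each node costs at most $s^d\eta^{-L\lceil d/m\rceil}$. On a monomial of total degree less than $s$, only the term $\mathbf l=\mathbf 1$ contributes, and that term is exact.

The rule is a linear combination of the $\binom Lm$ products $\bigotimes_iQ^{G_i}_{\eta^{l_i}}$ with $|\mathbf l|\le L$, each having $s^m$ nodes. The coefficient of such a product is the sum of $(-1)^{|\mathbf e|}$ over $\mathbf e\in\{0,1\}^m$ with $|\mathbf l+\mathbf e|\le L$. This vanishes when $|\mathbf l|\le L-m$, which leaves at most $mL^{m-1}$ products. ∎

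**Lemma 5** (Rules from an $m$-dimensional lattice). *Let $1\le m\le d$ and $L\ge1$ be integers. There are rules, exact for polynomials of degree less than $s$ in each variable, that have efficiency $m/d-2/L$ and at most $\gamma(d)(Ls)^m$ nodes. Here $\gamma(d)$ depends only on $d$.*

*Proof.* We first construct a functional of small norm with unit mass at the origin. Its other atoms may have some zero coordinates, which we then replace by Richardson rules.

*Step 1: the lattice measure.* For $\mathbf z\in\mathbb R^m$ and $j\in[d]$, put $\lambda_j(\mathbf z)=\sum_{i=1}^m j^{\,i-1}z_i$. Any $m$ of these forms are linearly independent, by Vandermonde's determinant. For $v\subset[d]$ with $|v|=m-1$, let $\boldsymbol\xi_v\in\mathbb Z^m$ list the coefficients of $\prod_{j\in v}(t-j)$ in increasing degree. Then $\lambda_j(\boldsymbol\xi_v)=0$ for $j\in v$, and the last entry of $\boldsymbol\xi_v$ is $1$. Let $\omega$ be the convolution, over all such $v$, of the measures
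$$(\delta_{\mathbf 0}-\delta_{\boldsymbol\xi_v})^{*2ds}.$$
It is supported in $\mathcal Z=\{\sum_vi_v\boldsymbol\xi_v:\ i_v\in\{0,\dots,2ds\}\}$. The last entry of such a sum is $\sum_vi_v$, so $\omega(\{\mathbf 0\})=1$. There is an integer $\kappa=\kappa(d)\ge1$ with $|\lambda_j|\le\kappa s$ on $\mathcal Z$ for all $j$. Put $W=(\kappa s)^2$, and let $J_h$ be the image of $\omega$ under
$$\Phi_h(\mathbf z)=\frac hW\big(\lambda_1(\mathbf z)^2,\dots,\lambda_d(\mathbf z)^2\big),\qquad 0<h\le1.$$
This measure has the following properties.

(a) Its mass at $\mathbf 0$ is $1$, and every coordinate of every atom lies in $\{0\}\cup[h/W,h]$.

(b) Every atom other than $\mathbf 0$ has at most $m-1$ zero coordinates. For $|v|\le m-1$, at most $(2\kappa s+1)^{m-|v|}$ atoms have zero set $v$.

(c) It annihilates polynomials of degree less than $s$ in each variable, and $\|J_h\|\lesssim h^{m\nu}$.

Properties (a) and (b) hold because the $\lambda_j$ are integer-valued on $\mathcal Z$ and any $m$ of their values determine $\mathbf z$. For (c), take $v'$ with $|v'|\le m-1$, and choose $v\supseteq v'$ with $|v|=m-1$. Along a line in direction $\boldsymbol\xi_v$, the coordinates of $\Phi_h$ in $v'$ are constant and the others are quadratic. Thus $f_{v'}\circ\Phi_h$ is a polynomial of degree at most $2d(s-1)$ along that line. The difference of order $2ds$ annihilates it, so $J_hf_{v'}=0$. The remaining terms in (5) have $|v'|\ge m$ and are $\lesssim h^{m\nu}\|f\|$ on $[0,h]^d$. Since $\omega$ does not depend on $h$, (c) follows.

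*Step 2: telescoping across scales.* Put $D_0=\delta_{\mathbf 0}-J_1$, and $D_a=J_{\eta^{a-1}}-J_{\eta^a}$ for $1\le a\le L$. Then
$$\delta_{\mathbf 0}=\sum_{a=0}^LD_a+J_{\eta^L},\qquad\|D_a\|\lesssim\eta^{\nu m(a-1)}.\tag{7}$$
By (a), $D_a$ has no mass at the origin, and every non-zero coordinate of its atoms is at least $\eta^a/W$.

*Step 3: replacing zero coordinates.* For $l\in\mathbb N_0$, define an operator on $H^s$ by
$$(T_{a,l}\,g)(x)=g(x)+\big(Q_{\eta^{a+l}}g-g(0)\big)\,\chi(Wx/\eta^a).$$
By construction,
$$(T_{a,l}\,g)(0)=Q_{\eta^{a+l}}g,\qquad (T_{a,l}\,g)(x)=g(x)\quad\text{for }x\ge\eta^a/W.\tag{8}$$
Lemma 1 and (4) give $\|T_{a,l}-I\|\lesssim\eta^{\nu(a+l)}\eta^{-\nu a}=\eta^{\nu l}$, uniformly in $l$. Put $\Delta_{a,0}=T_{a,0}$, and $\Delta_{a,l}=T_{a,l}-T_{a,l-1}$ for $l\ge1$. Then $\sum_l\Delta_{a,l}=I$ and $\|\Delta_{a,l}\|\lesssim\eta^{\nu(l-1)}$. Summing the tail as in Lemma 4, the operator
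$$S_a=\sum_{\mathbf l\in\mathbb N_0^d,\ |\mathbf l|\le m(L-a)}\ \bigotimes_{j=1}^d\Delta_{a,l_j}$$
satisfies $\|I-S_a\|\lesssim\eta^{\nu(m(L-a)-d)}$. Define
$$\mathcal Rf=\sum_{a=0}^LD_a(S_af).$$

*Step 4: error and exactness.* By (7), $\delta_{\mathbf 0}-\mathcal R=J_{\eta^L}+\sum_aD_a\circ(I-S_a)$. Hence
$$\|\delta_{\mathbf 0}-\mathcal R\|\lesssim\eta^{\nu mL}+\sum_{a=0}^L\eta^{\nu m(a-1)}\eta^{\nu(m(L-a)-d)}\lesssim\eta^{\nu(mL-2d)}.$$
If $f$ has degree less than $s$ in each variable, then $S_af=f$ and $J_{\eta^L}f=0$, so $\mathcal R$ is exact for $f$.

*Step 5: nodes and cost.* Let $\mathbf x$ be an atom of $D_a$ with zero set $v$, and consider the term of $(S_af)(\mathbf x)$ with index $\mathbf l$. By (8), it is a linear combination of values of $f$ at points of the following form. The coordinates outside $v$ equal those of $\mathbf x$, and each coordinate $j\in v$ is a node of $Q_{\eta^{a+l}}$ for some $0\le l\le l_j$.

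These points lie in $(0,1]^d$, so $\mathcal R$ is a rule. Since $W\ge s$, their $j$th coordinate is at least $\eta^{a+l_j}/W$ for every $j$. Each therefore costs at most
$$W^d\eta^{-da-|\mathbf l|}\le W^d\eta^{-da-m(L-a)}\le W^d\eta^{-dL}.$$
Together with Step 4, this gives efficiency $(mL-2d)/(dL)=m/d-2/L$.

Finally, as $\mathbf l$ varies, the atom $\mathbf x$ produces at most $((mL+1)s)^{|v|}$ nodes. By (b), the total number of nodes is at most
$$2(L+1)\sum_{|v|\le m-1}(2\kappa s+1)^{m-|v|}\big((mL+1)s\big)^{|v|}\le\gamma(d)(Ls)^m.\qquad∎$$

#### A.1.4 Sparse Interactions

**Lemma 6.** *Let $1\le n_1\le\dots\le n_q$. Suppose that, for each $p\le q$, the fully interacting problem in dimension $p$ admits rules with efficiency $\rho$ and at most $n_p$ nodes, exact for polynomials of total degree less than $s$. Then $N(\rho)\le2^q\sum_{u\in\mathcal U}n_{|u|}$, and this bound is attained by rules exact on $\mathcal P_{A_{\mathcal U}}$.*

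*Proof.* Let $\mathcal V$ consist of all subsets of members of $\mathcal U$. Expand
$$\delta_{\mathbf 0}=\sum_{v\subseteq[d]}\ \bigotimes_{j\in v}(\delta_0-\delta_1)\otimes\bigotimes_{j\notin v}\delta_1 .$$
A term with $v\notin\mathcal V$ annihilates every $\mathcal H_u$, $u\in\mathcal U$. Expanding the other terms gives coefficients $a_v$ such that
$$f(\mathbf 0)=\sum_{v\in\mathcal V}a_v\,f(\mathbf 0_v,\mathbf 1_{[d]\setminus v})\qquad\text{for all }f\in\mathcal H_{\mathcal U}.$$
The term $v=\emptyset$ needs one run, at unit cost. For $v\neq\emptyset$, the restriction $f\mapsto f(\cdot,\mathbf 1_{[d]\setminus v})$ is bounded into $\mathcal H_v$ and does not raise polynomial degree. Its evaluations cost $\prod_{j\in v}x_j^{-1}$. Apply the $|v|$-dimensional rule to each restriction, with budget $C/|\mathcal V|$. The count follows because each $u\in\mathcal U$ has at most $2^q$ subsets. ∎

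### A.2 Proof of Theorem 1

*Upper bound.* For $1\le p\le q$, let $m=\lfloor\rho p\rfloor+1$. Then $m\le p$ and $m/p>\rho$. Choose $L=L(q,\rho)$ such that $m/p-2/L\ge\rho$ for all these $p$. Lemma 5 supplies the hypothesis of Lemma 6 with $n_p=\gamma\,s^{\lfloor\rho p\rfloor+1}$, where $\gamma$ depends only on $q$ and $\rho$.

*Lower bound.* Choose $\varepsilon=\varepsilon(q,\rho)>0$ such that
$$(q+1)\varepsilon+\frac{\lceil\rho p\rceil-1}{p}<\rho\qquad\text{for }p=1,\dots,q.$$
Put $K=\lfloor\varepsilon\nu\rfloor$, so that $K\le s-1$ and $K+1\ge\varepsilon s/2$. Consider rules with at most $n$ nodes and efficiency $\rho$, and let $X$ be the design at budget $C>1$. For $u\in\mathcal U$, define
$$X_u=\{\mathbf x\in X:\ x_j\le C^{-\varepsilon}\text{ for all }j\in u\}.$$
A node of cost at most $C$ has at most $1/\varepsilon$ coordinates with $x_j\le C^{-\varepsilon}$. It therefore belongs to at most $2^{1/\varepsilon}$ of the sets $X_u$, and
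$$n\ge2^{-1/\varepsilon}\sum_{u\in\mathcal U}|X_u|.\tag{9}$$

Fix $u\in\mathcal U$ and put $m=\lceil\rho|u|\rceil$. In (6), take $t_j=\varepsilon$ for $j\in u$, so that $Y=X_u$ and
$$E\le q\varepsilon\nu+\varepsilon\nu+\nu\,\frac{m-1}{|u|}<\rho\nu .$$
For all sufficiently large $C$, the conclusion of (6) is incompatible with efficiency $\rho$. Hence
$$|X_u|\ge(K+2)^m-1\ge(K+1)^m\ge(\varepsilon/2)^q\,s^{\lceil\rho|u|\rceil}.$$
Since $\mathcal U$ is finite, this holds for all $u$ simultaneously once $C$ is large. Substituting into (9) completes the proof. ∎

### A.3 Proof of Theorem 2

Write $\theta=1-\rho\le1/(4q)$.

*Upper bound.* In dimension $p\le q$, apply Lemma 4 with $m=p$ and $L=\lceil q/\theta\rceil$. The efficiency is $1-(p-1)/L\ge\rho$, and there are at most $n_p=q\,s^p(2q/\theta)^{p-1}$ nodes. Lemma 6 gives the result.

*Lower bound.* Consider rules with at most $n$ nodes and efficiency $\rho$. Define $X_u$ as in Appendix A.2, now with $\varepsilon=1/(4q)$, so that (9) still holds. Put $K=\lfloor\nu/2\rfloor$. Since $\nu/2$ is not an integer, $K<\nu/2$, and also $K+1\ge s/4$.

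Fix $u\in\mathcal U$, and put $p=|u|$ and $\tau=1-2p\theta\ge\frac12$. Draw $\mathbf t$ uniformly from the simplex
$$\Big\{\mathbf t\in\mathbb R^u:\ t_j\ge\varepsilon\text{ for all }j,\ \sum_jt_j=\tau\Big\}.$$
This is a translate of the standard $(p-1)$-simplex dilated by $\tau-p\varepsilon\ge\frac14$. Let $Y$ be the set of nodes with $x_j\le C^{-t_j}$ for all $j\in u$. Then $Y\subseteq X_u$.

Write a node as $x_j=C^{-\ell_j}$, so that $\sum_{j\in u}\ell_j\le1$. It belongs to $Y$ precisely when $t_j\le\ell_j$ for all $j\in u$. Within the hyperplane $\sum_jt_j=\tau$, these inequalities define either the empty set or a reflected standard simplex dilated by $\sum_{j\in u}\ell_j-\tau\le2p\theta$. Comparing volumes, the node belongs to $Y$ with probability at most $(8q\theta)^{p-1}$. For $p=1$ this bound is trivial. Hence there is a choice of $\mathbf t$ with
$$|Y|\le(8q\theta)^{p-1}|X_u|.$$

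Use this $\mathbf t$ in (6), with $m=p$. The implied constant does not depend on $\mathbf t$, and
$$E=\nu-2\theta(\nu-K)<\nu-\theta\nu=\rho\nu .$$
For large $C$ we must therefore have $|Y|\ge(K+2)^p-1\ge(s/4)^p$. Thus $|X_u|\ge(s/4)^p(8q\theta)^{1-p}$ for every $u\in\mathcal U$, and (9) completes the proof. ∎

### A.4 Proof of Theorem 3

*The case $n<s$.* Here $n<\nu$, so $Q^{[d]}_{h,n}$ has error $\lesssim h^n$ and cost $\lesssim h^{-d}$. This gives $r_n\ge n/d$. Conversely, each affordable node $\mathbf x_i$ has a coordinate $x_{i,j(i)}\ge C^{-1/d}$. The polynomial $\prod_i(1-x_{j(i)}/x_{i,j(i)})$ vanishes on the design, equals $1$ at the origin, and has norm $\lesssim C^{n/d}$. Hence $r_n\le n/d$.

*Lower bound on $r_n$ for $n\ge s$.* Now $1\le\Lambda\le d$. Put $m=\lfloor(\Lambda+1)/2\rfloor$, so that $1\le m\le d$ and $2m-1\le\Lambda<2m+1$. Apply Lemma 4 with $L=2m-1$. Using $4s\le(s+1)^2$, the number of nodes is at most
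$$s^m\binom{2m-1}{m}\le s(4s)^{m-1}<(s+1)^{2m-1}\le n+1 ,$$
and hence at most $n$. Since $\lceil d/m\rceil\le2d/m$, the efficiency is at least
$$\frac{m^2}{2d(2m-1)}\ge\frac{2m+1}{8d}\ge\frac{\Lambda}{8d}.$$

*Upper bound on $r_n$ for $n\ge s$.* Let $C>1$ and $h=C^{-2/d}$. An affordable node has $x_j\ge h$ for more than half of the indices $j$. By averaging, for any non-empty set of such nodes there is an index $j$ with $x_j\ge h$ for more than half of them. Select this index, discard the nodes with $x_j\ge h$, and repeat.

If $n'$ nodes remain before a step and $n''$ after it, then $n''+1\le(n'+1)/2$. We thus obtain a set $u$ with $|u|\le\log_2(n+1)$ such that every node has $x_j\ge h$ for some $j\in u$.

Apply Lemma 3 with this $u$, with $\mathbf b=\mathbf 1$, and with
$$K=\lceil\sqrt{s+1}\,\rceil-2,\qquad m-1=\left\lfloor\frac{\log(n+1)}{\log(K+2)}\right\rfloor .$$
These satisfy $0\le K\le s-1$ and $n<(K+2)^m-1$. Write $\Lambda'=\log(n+1)/\log(s+1)$, so that $m-1\le2\Lambda'$ and $|u|\le\Lambda'\log_2(s+1)$. The lemma gives
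$$r_n\le\frac{2\Lambda'}{d}\big(K\log_2(s+1)+2\nu\big).$$
If $s\le3$ then $K=0$. Otherwise $y=\sqrt{s+1}\ge2$, and
$$K\log_2(s+1)\le2(y-1)\log_2y\le2(y-1)y\le2y^2-3=2\nu .$$
In both cases $r_n\le8\nu\Lambda'/d$. Finally, $\chi(Cx_1)$ vanishes at every affordable node and has norm $\lesssim C^\nu$ by (4), so $r_n\le\nu$. Together these bounds give $r_n\le8\nu\Lambda/d$. ∎
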